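# Bounding the Saving of an Optimal Penetration among Weighted Regions in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much must be gained by optimizing a beam through weighted regions. Divide the unit square or cube into $n$ simplices with weights in $[1,3]$, whose mean absolute deviation is at least a fixed $\sigma\in(0,1)$. Compare the cost of each full line with its cost in a homogeneous body of the same mean weight. The *saving* is the largest amount by which a line is cheaper, and the *spread* is the largest deviation of either sign.

In 2-D, the smallest possible spread is $n^{-1/3}$ up to a logarithmic factor, but the smallest possible saving is only $n^{-1+o(1)}$. We also determine the trade-off between the two, up to factors $n^{o(1)}$. In 3-D, the smallest spread is $n^{-1/4}$ up to a logarithmic factor, and we place the smallest saving between $\Omega(1/n)$ and $O(n^{-1/4})$.

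## 1 Introduction

We consider the following extremal problem. Let $R$ be a subdivision of $Q=[0,1]^d$, $d=2,3$, into at most $n$ simplices with disjoint interiors. Let the weight $w:Q\to[1,3]$ be constant on each simplex, with mean $\bar w$. A line $L$ has cost $S(L)=\int_{L\cap Q}w$ and *excess*
$$E(L)=S(L)-\bar w\,|L\cap Q|.$$
The subtraction prevents a line from looking good merely because it is short. Lines lying in the hyperplane of a facet are ignored. The excess has mean zero over the lines of any direction, so it compares $L$ with an average beam. Define the *saving* and the *spread* of $R$ by
$$\gamma=\sup_L\,(-E(L)),\qquad D=\sup_L|E(L)|.$$
Both vanish for a homogeneous body. We therefore fix $\sigma\in(0,1)$ and require the *contrast* $\int_Q|w-\bar w|$, which never exceeds 1, to be at least $\sigma$. How small can $\gamma$ and $D$ then be? (The interval $[1,3]$ is only a normalization, since an affine change of the weights rescales $E$.)

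The question comes from the optimal penetration problem of Chen, Daescu, Hu, Wu and Xu [1], who seek the cheapest radiation beam that reaches a target. Their beam either stops at the target (P1) or passes through the whole body (P2). They reduce the search to $O(n^{2(d-1)})$ nonlinear programs for a subdivision with $n$ vertices, and later papers [2, 3] give algorithms for related problems. We ask what such a search is guaranteed to be worth. Our definitions correspond to P2 with a point target that is not prescribed. A lower bound on $\gamma$ gives a good beam for some target. An upper bound shows that, for every point target, the optimal cost is at most $\gamma$ below that of the homogeneous body.

The closest earlier work is in discrepancy theory. Kolountzakis [7] proved that a square grid of $n$ cells has spread $\Omega(n^{-1/4})$, and that random weights achieve $O(n^{-1/4}\sqrt{\log n})$. Extensions to circles and to other lattice tilings appear in [5, 8]. These results concern congruent cells and deviations of either sign. In our problem the cells are arbitrary, and only deviations of one sign help the optimizer. Each difference changes the exponent. A gap between the two signs is known in finite planes: no line meets a maximal arc of Denniston [4] in more than one point above the average, although some lines miss the arc entirely. We know of no earlier counterpart for polygonal subdivisions.

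Write $\Phi(n)$ for a factor of the form $2^{O((\log\log n)^2)}$. In 2-D, we prove that $\gamma=\Omega(1/n)$ and $\gamma D^2=\Omega(1/(n\log n))$ (Theorem 1). Our main result is a subdivision with $\gamma\le\Phi(n)/n$ (Theorem 2). Thus nearly half of a body can have weight 1 and nearly half weight 3, while no beam beats the average by more than $n^{-1+o(1)}$. The bound on $\gamma D^2$ is also tight up to $\Phi(n)$ over the whole range $n^{-1/3}\le D\le1$ (Theorem 3). In 3-D, we prove $\gamma=\Omega(1/n)$ and $\gamma D^3=\Omega(1/(n\log^2n))$ (Theorem 4). In both dimensions the smallest spread is $n^{-1/(d+1)}$, up to a logarithmic factor for P2 and up to a constant for P1 (Theorem 5).

Throughout, $n$ is sufficiently large, logarithms are binary, and constants may depend on $\sigma$.

## 2 The 2-D Case

We first prove the lower bounds. We then design two building blocks, assemble them into a subdivision with a small saving, and use copies of it to obtain the trade-off.

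We begin by recalling one tool. Let $F$ be bounded and compactly supported in $\mathbb R^d$. For a unit vector $\theta$ and $z\in\theta^\perp$, let $F_\theta(z)$ be the integral of $F$ along $z+\mathbb R\theta$. The Fourier slice theorem [9] says that $\widehat{F_\theta}$ is the restriction of $\hat F$ to $\theta^\perp$, where $\hat F(\xi)=\int F(z)e^{-2\pi i\xi\cdot z}dz$. By Plancherel's theorem, for a constant $c_d>0$,
$$\int_{S^{d-1}}\int_{\theta^\perp}F_\theta^2=c_d\int\frac{|\hat F(\xi)|^2}{|\xi|}\,d\xi.\tag{1}$$

### 2.1 A Fourier Approach

Our first step adapts the argument of [7] and works for both $d=2$ and $d=3$. Put $f=w-\bar w$ on $Q$ and $f=0$ elsewhere. Then $|f|\le2$ and $E(L)=\int_Lf$. Each $f_\theta$ has integral zero, is at least $-\gamma$ almost everywhere, and is supported on a set of measure $O(1)$. Hence
$$\int_{\theta^\perp}|f_\theta|=O(\gamma).\tag{2}$$

Call a simplex *essential* if $|f|\ge\sigma/4$ on it and its volume is at least $\sigma/(8n)$. Let $A$ be the total boundary measure of the essential simplices. Let $g=\operatorname{sign}f$ on them and $g=0$ elsewhere. The other simplices contribute at most $\sigma/2$ to $\int|f|$, so $\int fg\ge\sigma/2$.

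For every vector $\zeta$,
$$\int|e^{2\pi i\zeta\cdot\xi}-1|^2|\hat g(\xi)|^2d\xi=\|g(\cdot+\zeta)-g\|_2^2\le2A|\zeta|.$$
Averaging over $|\zeta|\le1/\rho$ gives $\int_{|\xi|\ge\rho}|\hat g|^2=O(A/\rho)$. Split $\int fg=\int\hat f\,\overline{\hat g}$ at $|\xi|=\rho$, and apply Cauchy–Schwarz with $\|g\|_2\le1$ and $\|f\|_2\le2$:
$$\frac\sigma2\le\Big(\rho\int\frac{|\hat f|^2}{|\xi|}\Big)^{1/2}+O\big(\sqrt{A/\rho}\big).$$
Taking $\rho$ to be a large constant times $A$ yields $\int|\hat f|^2/|\xi|=\Omega(1/A)$. By (1) and (2), the same integral is $O(\gamma D)$.

**Lemma 1** *For $d=2,3$, every subdivision of contrast at least $\sigma$ satisfies $\gamma D=\Omega(1/A)$.*

Next we show that a long region forces a large spread, whatever the other weights are. Let $F$ be bounded and compactly supported in the plane, with $|\int_LF|\le D$ for almost every line. Suppose that $F$ equals a constant $u$ on the ellipse $(x/a)^2+(y/b)^2\le1$, where $a\ge b$. Then $G(x,y)=F(ax,by)$ equals $u$ on the unit disk. For the direction with angle $\theta$, almost everywhere,
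$$|G_\theta|\le D\,(a^2\cos^2\theta+b^2\sin^2\theta)^{-1/2}.$$

Fix a smooth radial function $\chi$ of integral 1 supported in the unit disk, and define $\omega$ on $\mathbb R$ by $\hat\omega(s)=|s|\hat\chi(s,0)$. Both $\hat\omega$ and its derivative lie in $L^2$, so $\omega\in L^1$. Polar coordinates and the slice theorem give
$$|u|=\Big|\int G\chi\Big|=\Big|\int_0^\pi\!\!\int_{\mathbb R}G_\theta(z)\omega(z)\,dz\,d\theta\Big|=O\Big(\frac Da\log\frac{2a}b\Big).$$

**Lemma 2** *Suppose a bounded, compactly supported planar function equals $u$ on an ellipse with semi-axes $a\ge b$, and almost all of its line integrals are at most $D$ in absolute value. Then $|u|\,a=O(D\log(2a/b))$.*

Every simplex is an affine image of a regular one. The image of the inscribed ball is an ellipsoid whose diameter and volume are comparable to those of the simplex. For an essential simplex, all its semi-axes are therefore $\Omega(1/n)$. By Lemma 2, an essential triangle has diameter $O(D\log n)$, so $A=O(nD\log n)$. Trivially we also have $A=O(n)$ and $\gamma\le D=O(1)$. Substituting in Lemma 1 proves the lower bounds.

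**Theorem 1** *Every subdivision of the unit square into at most $n$ triangles, with weights in $[1,3]$ and contrast at least $\sigma$, has $\gamma=\Omega(1/n)$ and $\gamma D^2=\Omega(1/(n\log n))$. In particular, $D=\Omega((n\log n)^{-1/3})$.*

### 2.2 Designing a Lens and a Filler

For a line $L$ given by $y=L(x)=mx+p$, write
$$XF(L)=XF(m,p)=\int F(x,mx+p)\,dx,$$
so that $\int_LF=\sqrt{1+m^2}\,XF(L)$. Inequalities are asserted only for lines that contain no edge. Bounds on $\int_LF$ extend to vertical lines by continuity. Let $B=[-1,1]^2$.

If a continuous, piecewise smooth function $V$ vanishes outside $B$, its derivative along $L$ integrates to zero. Also, the $x$-extent of $L\cap B$ is at most $\min(2,2/|m|)$.

**Observation 1** *For such a function, $XV_x=-m\,XV_y$ and $|XV_y|\le\min(2\|V_y\|_\infty,\ 2\|V_x\|_\infty/m^2)$.*

The first block is a *lens*. It has total weight zero, takes a little from every line, and gives much to the lines of moderate slope that pass near its center.

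Let $K\ge4$ be an integer. Now let $\chi$ be a fixed smooth radial function with $0\le\chi\le1$, equal to 1 for $|z|\le1/2$ and to 0 for $|z|\ge1$. Put
$$\mu(z)=\frac{\chi(z)}{|z|^2+K^{-2}}-\nu\chi(z),$$
where $\nu=O(\log K)$ is chosen so that $\int\mu=0$. Let $U=\frac1{2\pi}\ln|\cdot|*\mu$, so that $U_{xx}+U_{yy}=\mu$. Since $\mu$ is radial with integral zero, Newton's theorem gives $U=0$ outside the unit disk. The derivatives of order $j\le3$ of $\mu$, and hence of $U$, are $O(K^{j+2})$. Two applications of Observation 1 give $XU_{xx}=m^2XU_{yy}$, and therefore
$$XU_{yy}=\frac{X\mu}{1+m^2}.\tag{3}$$

Cut $B$ into squares of side $K^{-5}$, and halve each by a diagonal. Let $V$ be the piecewise linear interpolant of $U_y$ on these triangles. It vanishes on $\partial B$. Taylor's theorem gives $|\nabla(V-U_y)|=O(1)$, so $|V_y|=O(K^4)$. Applying Observation 1 to $V-U_y$ and using (3), we get
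$$XV_y\ge\frac1{1+m^2}\Big(X\frac{\chi}{|z|^2+K^{-2}}-O(\log K)\Big).$$

The first term in parentheses is nonnegative. If $|m|\le1$ and $|p|\le1/4$, it is $\Omega(1/(|p|+1/K))$. To see this, integrate only over $|x|\le(|p|+1/K)/4$, where $\chi=1$ along the line. Let $\psi_K$ be $V_y$ divided by a sufficiently large absolute constant times $\log K$.

**Lemma 3** *There is an absolute constant $c_0>0$ with the following property. For each integer $K\ge4$, the function $\psi_K$ is supported in $B$, is constant on each of $O(K^{10})$ triangles, and satisfies $\int\psi_K=0$ and $|\psi_K|\le K^4$. Moreover,*
$$X\psi_K(m,p)+\frac1{1+m^2}\ge\begin{cases}\dfrac{c_0}{(|p|+1/K)\log K}&\text{if }|m|\le1,\ |p|\le1/4,\\[2mm]0&\text{otherwise.}\end{cases}$$

The second block is a *filler*, which supplies the contrast. It rests on the classical alternating-sum argument for Fresnel zones. Let $h_b(t)$ be the distance from $t$ to $2b\mathbb Z$, and let $h_b'=\pm1$ be its right derivative.

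Let $\varphi$ be convex on a bounded interval $I$. Suppose that every subinterval on which $\varphi$ varies by at most $b$ has length at most $\tau$. Split $I$ into the parts where $\varphi$ decreases, is constant, and increases. On each of the two monotone parts, the complete layers $\{jb\le\varphi<(j+1)b\}$ have monotone lengths and alternating signs of $h_b'(\varphi)$. Their signed lengths sum to at most $\tau$ in absolute value. The two incomplete layers add at most $2\tau$. The constant part has length at most $\tau$.

**Observation 2** *Under these assumptions, $|\int_Ih_b'(\varphi)|\le7\tau$.*

Let $1/\kappa$ be a large even integer, and put $b=\kappa^3$. Let $q$ interpolate $x^2$ linearly between the multiples of $\kappa$, and put $\varphi(x,y)=y+\kappa q(x)$. Define
$$V=\min\{h_b(\varphi),\ \kappa(1-|x|)\}\quad\text{on}\quad B'=\{|x|\le1,\ \kappa-1\le\varphi\le1\}\subset B,$$
and $V=0$ elsewhere. Both $1$ and $\kappa-1$ lie in $2b\mathbb Z$, so $V$ is continuous and piecewise linear. It satisfies $|V_x|\le2\kappa$ and $|V_y|\le1$.

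On $B'\cap\{|x|\le1-\kappa^2\}$, which is all of $B$ except for area $O(\kappa)$, we have $V_y=h_b'(\varphi)=\pm1$. Along a nonvertical line, $\varphi$ is convex and equals a linear function plus $\kappa x^2+O(\kappa^3)$. The line therefore meets this set in at most two intervals, and Observation 2 applies to each with $\tau=O(\kappa)$. The rest of $B'$ contributes at most $2\kappa^2$. Thus $|XV_y|=O(\kappa)$, which Observation 1 improves to $O(\kappa/(1+m^2))$.

Given a polygon $P\subset B$, fill almost all of it with finitely many disjoint axis-parallel squares. Put a shrunken copy of $V_y$ in each, keeping its values. Then choose $\kappa$ small.

**Lemma 4** *For every polygon $P\subset B$ and every $\beta>0$, there is a function $\psi_0$ supported in $P$ and constant on each of finitely many triangles, such that $\int\psi_0=0$, $|\psi_0|\le1$, and*
$$|X\psi_0(m,p)|\le\frac\beta{1+m^2}.$$
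*It satisfies $|\psi_0|=1$ on all of $P$ except for area at most $\beta$.*

### 2.3 Generating a Subdivision with a Small Saving

We put fillers in about $N$ thin wedges. A line running along a wedge may then save a constant amount, so it must pick up a surplus elsewhere. We grant every line an allowance of $N^{-1+o(1)}$, and use a tree of lenses to concentrate it on these lines. The tree is modeled on the Perron trees of the Kakeya problem [6, 10], and the repeated concentration on Riesz products.

**Parameters.** Fix a small $\varepsilon>0$, on which constants may depend, and let $N$ be large. Put $M_0=1$. As long as $M_{i-1}<N$, define
$$K_i=\max\big\{4,\ \min(\lfloor M_{i-1}^{1/20}\rfloor,\lceil N/M_{i-1}\rceil)\big\},\qquad M_i=M_{i-1}K_i.$$
Let $J$ be the last index, so that $N\le M_J\le4N$. For $i<J$ we have $K_i=\max\{4,\lfloor M_{i-1}^{1/20}\rfloor\}\ge M_{i-1}^{1/40}$. Hence
$$K_i\le4M_{i-1}^{1/20},\quad\log K_i=2^{O(i)}\quad(1\le i\le J),\qquad\log M_i\ge(41/40)^i\quad(1\le i<J).\tag{4}$$
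In particular, $J=O(\log\log N)$. Put $r_i=M_i/M_J$, and
$$v_i=\varepsilon2^{-i},\quad a_i=v_i/40,\quad t_i=r_iv_i/10\quad(i\ge1),\qquad v_0=a_0=1,\quad t_0=r_0/2.$$
The ratio $s_i=t_i/a_i$ satisfies $t_i\le s_i\le4r_i$, with $s_i=4r_i$ for $i\ge1$.

**Wedges and boxes.** A *wedge* of level $i$ is a triangle with its apex on $x=v_{i+1}$ and a base of length $r_i$ on $x=1$. Its *axis* is the line through the apex and the midpoint of the base. There is one wedge of level $J$, with apex $(v_{J+1},0)$ and base $\{1\}\times[-\frac12,\frac12]$.

A wedge of level $i\ge1$ with axis $\ell$ has $K_i$ children. They are obtained by cutting its base into equal parts and joining each part to $(v_i,\ell(v_i))$. The children lie in their parent, so the $1/r_i$ wedges of level $i$ have disjoint interiors.

The *box* of a level-$i$ axis $\ell$ is $\{|x-v_i|\le a_i,\ |y-\ell(x)|\le t_i\}$. We identify it with $B$ through
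$$(x,y)\mapsto\big((x-v_i)/a_i,\ (y-\ell(x))/t_i\big).$$
For $i\ge1$ the box lies in its wedge, whose half-height there is at least $r_i(v_i-a_i-v_{i+1})/2>t_i$. Boxes of different positive levels lie in disjoint vertical strips within $x<\varepsilon$. For $i=0$, the part of the wedge with $x\ge\varepsilon$ corresponds to a trapezoid $P\subset B$ that depends only on $\varepsilon$. At every level, the heights of distinct axes at $x=v_i$ differ by at least $2t_i$.

For $i\ge1$, let $F_i$ be the sum of copies of $\psi_{K_i}/a_i$, one in each box of level $i$. Let $F_0$ be the sum of copies of the filler $\psi_0$ for $P$, one in each box of level 0, with $\beta$ to be chosen below. The supports of all these copies have disjoint interiors.

**The loss at one level.** In the box of $\ell$, a line $L$ has slope and intercept
$$m_\ell=\frac{\operatorname{slope}L-\operatorname{slope}\ell}{s_i},\qquad p_\ell=\frac{L(v_i)-\ell(v_i)}{t_i}.$$
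This box contributes $X\psi_{K_i}(m_\ell,p_\ell)$ to $XF_i(L)$, or $X\psi_0(m_\ell,p_\ell)$ if $i=0$. Define
$$\operatorname{dist}(L,\ell)=\max_{0\le x\le1}|L(x)-\ell(x)|,\qquad\delta_i(L)=r_i+\min_{\ell\text{ of level }i}\operatorname{dist}(L,\ell).$$

Consider the level-$i$ boxes that $L$ meets, and put $u_\ell=1+|m_\ell|$. For these boxes $|p_\ell|\le u_\ell$, so
$$\operatorname{dist}(L,\ell)\le t_i|p_\ell|+s_i|m_\ell|\le8r_iu_\ell.$$
Thus $u_\ell\ge u_*:=\delta_i(L)/(9r_i)$. The numbers $p_\ell$ are 2-separated, so for any $u>0$ at most $2u$ of these boxes have $u_\ell\le u$. Since $1+m_\ell^2\ge u_\ell^2/2$, the boxes with $2^ku_*\le u_\ell<2^{k+1}u_*$ contribute at most $8/(2^ku_*)$ to the sum below. We add this over $k\ge0$.

**Lemma 5** *The sum of $1/(1+m_\ell^2)$ over the level-$i$ boxes met by $L$ is at most $144\,r_i/\delta_i(L)$.*

**Concentrating the allowance.** Let $C_1=\max(122,2880/c_0)$, and put
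$$\Lambda_i=\frac{C_1\log K_i}{v_i},\qquad e_0=144\beta r_0,\qquad e_i=\Lambda_ie_{i-1},\qquad G_i=\sum_{j=i+1}^J\frac{e_j}{288\,r_j}F_j.$$
We claim that every line $L$ of slope $m$ satisfies
$$H_i(L):=\frac{2e_J}{\sqrt{1+m^2}}+XG_i(L)\ \ge\ \frac{e_i}{\delta_i(L)}\qquad(0\le i\le J).\tag{5}$$

For $i=J$ this holds because $G_J=0$ and $\delta_J(L)\ge1+|m|/2$. Assume (5) for some $i\ge1$. By Lemmas 3 and 5, adding the lenses of level $i$ costs at most $e_i/(2\delta_i(L))$. Hence $H_{i-1}(L)$ is at least $e_i/(2\delta_i(L))$, plus $e_i/(288r_i)$ times any positive term supplied by Lemma 3.

Let $\ell'$ be a level-$(i-1)$ axis nearest to $L$, let $z=\operatorname{dist}(L,\ell')$, and let $\ell$ be its parent. The two axes meet at $x=v_i\le1/2$ and differ by at most $r_i/2$ at $x=1$. Therefore $\operatorname{dist}(L,\ell)\le z+r_i/2$.

*Case 1: $z\ge t_i/4$.* Then $r_i\le40z/v_i$, and so $\delta_i(L)\le z+3r_i/2\le61\,\delta_{i-1}(L)/v_i$. Consequently
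$$H_{i-1}(L)\ge\frac{e_iv_i}{122\,\delta_{i-1}(L)}\ge\frac{e_{i-1}}{\delta_{i-1}(L)}.$$

*Case 2: $z<t_i/4$.* Since $\ell'$ passes through the center of the box of $\ell$, we have $|p_\ell|\le z/t_i<1/4$. The slopes of $L$ and $\ell$ differ by at most $2z+r_i\le s_i$, so $|m_\ell|\le1$. The lens of $\ell$ thus supplies its positive term. Using $z+t_i/K_i\le z+r_{i-1}=\delta_{i-1}(L)$, we obtain
$$H_{i-1}(L)\ge\frac{e_i}{288\,r_i}\cdot\frac{c_0t_i}{\delta_{i-1}(L)\log K_i}=\frac{c_0e_iv_i}{2880\,\delta_{i-1}(L)\log K_i}\ge\frac{e_{i-1}}{\delta_{i-1}(L)}.$$
This proves (5).

Let $f=G_0+F_0$, which has integral zero. Lemmas 4 and 5 give $XF_0(L)\ge-e_0/\delta_0(L)$. With (5), this yields $\int_Lf\ge-2e_J$ for every line. By (4), $\Lambda_i=2^{O(i)}$, so
$$2e_J\le\beta\,2^{O(J^2)}/N\le\beta\,\Phi(N)/N.$$

**Weights and size.** On a box of level $i\ge1$, (4) gives
$$|f|\le\frac{e_iK_i^4}{288\,r_ia_i}=\frac{\beta\Lambda_1\cdots\Lambda_iK_i^4}{2M_ia_i}\le\beta\,2^{O(i^2)}M_{i-1}^{-4/5}\le C_2\beta.$$
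Here $C_2$ depends only on $\varepsilon$, because $M_{i-1}$ grows doubly exponentially. Choose $\beta=\min(\varepsilon,1/C_2)$. Then $|f|\le1$ everywhere.

The filler does not depend on $N$, so level 0 uses $O(N)$ triangles. Level $i\ge1$ uses $O(K_i^{10}N/M_i)=O(NM_{i-1}^{-1/2})$ triangles, and these bounds also sum to $O(N)$.

All the wedges lie in the triangle with apex $(0,0)$ and base $\{1\}\times[-\frac12,\frac12]$. The unused part of this triangle can be cut into $O(N)$ triangles. The parts of the level-0 wedges with $x\ge\varepsilon$ have total area $\frac12-O(\varepsilon)$. So $|f|=1$ on the whole triangle except for area $O(\varepsilon)$.

Finally, cut $Q$ along a diagonal, put an affine copy of $f$ in each half, and add 2 to obtain $w$. The two fixed affine maps multiply each line integral by a positive factor $O(1)$. It remains to take $\varepsilon$ small in terms of $\sigma$, and $N$ a small constant times $n$.

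**Theorem 2** *For every fixed $\sigma\in(0,1)$, there is a subdivision of the unit square into at most $n$ triangles, with weights in $[1,3]$, mean weight 2 and contrast at least $\sigma$, whose saving is at most $\Phi(n)/n$.*

### 2.4 Trading Saving for Spread

By Theorem 1, the subdivision just built has spread at least $1/\Phi(n)$. To reduce the spread we use randomly shifted copies, with a net argument like that of [7].

Let $n^{-1/3}\le\lambda\le1$ and $k=\lceil1/\lambda\rceil$. Cut $Q$ into $k^2$ equal square tiles. Apply Theorem 2 with $n'=\lfloor n/k^2\rfloor-8$ triangles and a contrast bound $\sigma'\in(\sigma,1)$. The resulting saving is at most $\eta=\Phi(n)k^2/n$. Fix $\varepsilon>0$ with $(1-\varepsilon)^2\sigma'\ge\sigma$.

In each tile place a copy of side $(1-\varepsilon)/k$, shifted from the lower left corner by an independent uniform vector in $[0,\varepsilon/k]^2$. Give weight 2 to the rest of the tile, using 8 triangles. The result has mean weight 2 and contrast at least $\sigma$. A line meets $O(k)$ tiles and saves at most $\eta/k$ in each, so $\gamma=O(\eta)$.

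Let $f_j$ equal $w-2$ on tile $j$ and zero elsewhere. Let $Z_j$ be the $n^{-2}$-neighborhood of the edges of the $j$th copy. Its area is $O(1/(nk))$. For a fixed line $L$, put
$$Y_j(L)=\Big|\int_Lf_j\Big|+2|L\cap Z_j|.$$
These variables are independent and of size $O(1/k)$, and all but $O(k)$ of them vanish identically.

By (2) and scaling, the integral of $Y_j$ over the lines parallel to $L$ is $O(\eta/k^2+1/(nk))$. The component of the shift normal to $L$ has density $O(k)$. Hence $\mathbb E\sum_jY_j(L)=O(\eta+1/k)$. By Chernoff's bound, with probability at least $1-n^{-5}$,
$$\sum_jY_j(L)=O\big(\eta+(\log n)/k\big).\tag{6}$$

Take a grid of $O(n^4)$ lines, spaced by a small multiple of $n^{-2}$ in angle and offset. Some choice of shifts satisfies (6) for all of them. Any line $L'$ meeting $Q$ is the image of a grid line $L$ under a rigid motion that moves the points near $Q$ by at most $n^{-2}$. This motion can change the value of $f_j$ only at points of $Z_j$. Thus $|\int_{L'}f_j|\le Y_j(L)$, and (6) bounds $D$. Since $k^3\le8n$, we also have $\eta\le\lambda\Phi(n)$.

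**Theorem 3** *For every fixed $\sigma\in(0,1)$ and every $\lambda\in[n^{-1/3},1]$, there is a subdivision of the unit square into at most $n$ triangles, with weights in $[1,3]$ and contrast at least $\sigma$, such that*
$$D\le\lambda\,\Phi(n)\qquad\text{and}\qquad\gamma\le\frac{\Phi(n)}{n\lambda^2}.$$

Together with Theorem 1, this settles the planar exponents. For $0\le\alpha\le1/3$, the smallest saving compatible with spread at most $n^{-\alpha+o(1)}$ is $n^{2\alpha-1+o(1)}$.

## 3 The 3-D Case

Lemma 1 already holds in 3-D, so we only need to bound the diameter of an essential tetrahedron. As in Subsection 2.1, it contains an ellipsoid of comparable diameter whose semi-axes are all $\Omega(1/n)$.

Cut this ellipsoid by a plane that is parallel to its two longer axes, passes close to its center, and contains no facet of $R$. The section is an ellipse whose semi-axes are at least half of the two longer ones. Almost every line in this plane satisfies $|E(L)|\le D$. Lemma 2 therefore bounds the diameter by $O(D\log n)$, and so $A=O(nD^2\log^2n)$. We still have $A=O(n)$ and $\gamma\le D=O(1)$.

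**Theorem 4** *Every subdivision of the unit cube into at most $n$ tetrahedra, with weights in $[1,3]$ and contrast at least $\sigma$, has $\gamma=\Omega(1/n)$ and $\gamma D^3=\Omega(1/(n\log^2n))$. In particular, $D=\Omega(n^{-1/4}\log^{-1/2}n)$.*

Nested shells give a nearly matching upper bound on the spread, for both $d=2$ and $d=3$. For small $b>0$, let $\Pi$ be the convex hull of a maximal $\sqrt b$-separated subset of the unit sphere. It contains the ball of radius $1-b$ about the origin, and its boundary can be cut into $O(b^{-(d-1)/2})$ simplices. Its gauge $\varphi(z)=\min\{t\ge0:z\in t\Pi\}$ is convex and equals $|z|+O(b)$ on $Q$.

Put $w=2+h_b'(\varphi)$ on $Q$. The cones over the boundary simplices and the level sets $\varphi\in b\mathbb Z$ cut $Q$ into $O(b^{-(d+1)/2})$ convex pieces of constant complexity. A suitable $b=\Theta(n^{-2/(d+1)})$ thus gives at most $n$ simplices.

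Along a line, $|z|^2$ is a monic quadratic function of arc length. If $\varphi$ varies by at most $b$ on a segment in $Q$, then $|z|^2$ varies by $O(b)$, so the segment has length $O(\sqrt b)$. By Observation 2, the integral of $w-2$ over any segment in $Q$ is $O(\sqrt b)$ in absolute value. Integrating over parallel segments gives $\bar w=2+O(\sqrt b)$. Hence the same segment bound holds for $w-\bar w$, and the contrast is $1-O(\sqrt b)$.

This example also settles the order of the spread for P1. Let $D_1$ be the supremum of $|\int(w-\bar w)|$ along probes, that is, beams that enter $Q$ from outside and stop at a point of $Q$. Clearly $D\le D_1$. A segment inside a simplex is the difference of two probes, so an essential simplex has diameter at most $8D_1/\sigma$. Lemma 1 now gives $D_1^2\ge\gamma D=\Omega(1/(nD_1^{d-1}))$.

**Theorem 5** *Let $d\in\{2,3\}$ and fix $\sigma\in(0,1)$. Every subdivision of $Q$ into at most $n$ simplices, with weights in $[1,3]$ and contrast at least $\sigma$, has $D_1=\Omega(n^{-1/(d+1)})$. Some such subdivision, using only the weights 1 and 3, has $\gamma\le D\le D_1=O(n^{-1/(d+1)})$.*

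We have not determined the smallest saving in 3-D, which lies between $\Omega(1/n)$ and $O(n^{-1/4})$. Extruding the planar construction fails, because a line in the direction of extrusion can stay inside one light region. We also leave open the smallest saving for probes, and whether Theorem 2 holds with only two distinct weights.
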